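# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR MINIMUM HELLINGER DISTANCE ESTIMATES

Claude

*Autonomous unpublished manuscript*

This paper proves Beran's (1977) theorem on the asymptotic normality and efficiency of the minimum Hellinger distance estimator from two elementary mean square calculations. As in that theorem, the underlying functional is assumed differentiable, its derivative vanishes off a compact set where the data density is positive, the density has a bounded second derivative, and the bandwidth is a random multiple of a sequence lying strictly between the orders $n^{-1/2}$ and $n^{-1/4}$. The kernel estimator is written as a mixture of moving window estimators with nonrandom widths. No empirical process bound is then needed, and the conditions on the kernel and the scale estimator can be weakened. Under explicit tail conditions the compact support requirement can also be dropped.

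*Key words and phrases.* Minimum Hellinger distance, asymptotic efficiency, random bandwidth, mixtures of uniform densities.

## 1. Introduction

Independent real observations $X_1,\dots,X_n$ have a common density $g$, to which a member of the family $\{f_\theta:\theta\in\Theta\}$ is to be fitted. The minimum Hellinger distance estimator $\hat\theta_n$ minimizes the $L_2$-norm $\|f_\theta^{1/2}-\hat g_n^{1/2}\|$, where

$$\hat g_n(x)=(nc_ns_n)^{-1}\sum_{i=1}^n w\Big(\frac{x-X_i}{c_ns_n}\Big).\tag{1.1}$$

Here $w$ is a probability density, the $c_n$ are positive constants, and $s_n$ is a scale estimate computed from the same sample. The main result of Beran (1977), his Theorem 4, states that $\hat\theta_n$ is asymptotically normal, and efficient when the model is correct, under smoothness, bandwidth and compact support conditions recalled below. How much machinery does this result need?

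The obstacle to a direct proof is $s_n$. Because of it, (1.1) is not an average of independent terms. Beran splits $\hat g_n-g$ into a bias, a fluctuation at a nonrandom bandwidth $c_ns$, and a correction for $s_n-s$. He bounds the correction by differentiating in the bandwidth, integrating by parts, and using the stochastic boundedness of the Kolmogorov–Smirnov statistic. This requires a second derivative of $w$ and a root-$n$ rate for $s_n$. All three pieces are then followed through a linear and a quadratic term. Hellinger consistency of $\hat g_n$ takes a separate argument, based on uniform convergence and almost surely convergent versions.

Later work has widened the scope of the theorem to multivariate data (Tamura and Boos (1986)), other disparities (Park and Basu (2004)), adaptive designs (Cheng and Vidyashankar (2006)), conditional models (Hooker (2016)) and survey samples (Kepplinger and Vidyashankar (2025)). For the theorem itself, with its random bandwidth, the original proof is the simplest earlier one known to us. Consistency with general data-dependent bandwidths was studied by Devroye and Penrod (1984) and, through empirical process bounds that are uniform in the bandwidth, by Einmahl and Mason (2005).

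The present proof avoids both the splitting and the uniform bounds. Let $q_h(x)$ be the fraction of the sample within distance $h$ of $x$, divided by $2h$. For a symmetric, compactly supported Lipschitz kernel,

$$\hat g_n(x)=\int_0^\infty q_{c_nt}(x)\,m_n(t)\,dt,\qquad m_n(t)=-2t\,s_n^{-2}\,w'(t/s_n).\tag{1.2}$$

The windows on the right have nonrandom widths. The statistic $s_n$ occurs only in the weight $m_n$, which has a nonrandom bound as long as $s_n$ stays away from $0$ and $\infty$. Mean square bounds for $q_h$ therefore pass to $\hat g_n$ by the Cauchy–Schwarz inequality, however $s_n$ depends on the data. One such bound disposes of the linear term. A second, which is just a binomial variance, gives both the quadratic term and Hellinger consistency. The scale estimate need not even converge.

The ingredients are classical. Formula (1.2) is Khintchine's (1938) representation of a unimodal density as a mixture of uniform densities, with signed weights allowed. It can also be read as the integration by parts used by Nadaraya (1965) and Beran, after a change of variable. The estimator $q_h$ and its mean square error are in Rosenblatt (1956), and the passage from pointwise to $L_1$ consistency is Glick's (1974) form of Scheffé's argument. The linearization of the square root and the use of $L_2$-continuity of translation follow Beran. What we have not seen elsewhere is the use of (1.2) to eliminate the random bandwidth.

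Section 2 describes the functional that defines $\hat\theta_n$. The theorem and its proof occupy Section 3. Section 4, which is not needed for that proof, replaces compact support by tail conditions and treats the normal location-scale model.

## 2. The functional

We adopt the setting of Beran's Section 2. Vectors are columns, $|\cdot|$ is the euclidean norm, and unmarked integrals are with respect to Lebesgue measure on the line. Let $\Theta\subset R^p$ and $r_t=f_t^{1/2}$. At each interior point $t$ of $\Theta$ there are assumed to be a vector $\dot r_t$ and a matrix $\ddot r_t$, with entries in $L_2$, such that for every unit vector $e$

$$\alpha^{-1}(r_{t+\alpha e}-r_t)\to e^T\dot r_t,\qquad \alpha^{-1}(\dot r_{t+\alpha e}-\dot r_t)\to\ddot r_te\tag{2.1}$$

in $L_2$ as $\alpha\to0$.

For a density $f$, let $T(f)$ be a value of $t$ that minimizes $\|r_t-f^{1/2}\|$, or equivalently maximizes $\int r_tf^{1/2}$. If there is none, assign $T(f)$ arbitrarily. The choices are understood to make $\hat\theta_n=T(\hat g_n)$ measurable. Throughout, the minimizer $T(g)$ exists, is unique and is interior to $\Theta$, and the matrix $J=-\int\ddot r_{T(g)}\,g^{1/2}$ is nonsingular. Put

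$$\rho=J^{-1}\dot r_{T(g)},\qquad L(f)=\int\rho\,(f^{1/2}-g^{1/2}).\tag{2.2}$$

One hypothesis of Beran's theorem is that $T$ is differentiable at $g$, in the sense that

$$T(f)-T(g)=L(f)+o(|L(f)|)\qquad\text{as }\|f^{1/2}-g^{1/2}\|\to0.\tag{2.3}$$

This is his (2.7), where the remainder is written as a matrix tending to zero times $JL(f)$.

Two identities will be used. Since $T(g)$ is an interior maximum of $\int r_tg^{1/2}$,

$$\int\rho\,g^{1/2}=0.\tag{2.4}$$

Next, differentiating $\int r_t^2=1$ twice by means of (2.1) gives $\int(\ddot r_tr_t+\dot r_t\dot r_t^T)=0$. When $g=f_\theta$, it follows that

$$T(g)=\theta,\qquad J=\int\dot r_\theta\dot r_\theta^T,\qquad\int\rho\rho^T=J^{-1}.\tag{2.5}$$

The following sufficient condition for (2.3), proved by Beran's argument, is used only for the example in Section 4.

**LEMMA.** *Suppose that a minimizer $T(f)$ exists for all $f$ in a Hellinger neighborhood of $g$, that $T$ is Hellinger continuous at $g$, and that $t\mapsto\dot r_t$ is Fréchet differentiable in $L_2$ at $T(g)$. Then (2.3) holds.*

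**PROOF.** As $f$ approaches $g$, the difference $\Delta=T(f)-T(g)$ tends to zero, so $T(f)$ is eventually an interior maximum. With (2.4) this gives

$$0=\int\dot r_{T(f)}f^{1/2}=\int(\dot r_{T(g)}+\ddot r_{T(g)}\Delta)f^{1/2}+o(|\Delta|)=JL(f)-J\Delta+o(|\Delta|).$$

Thus $\Delta=L(f)+o(|\Delta|)$, which implies (2.3). ∎

## 3. Asymptotic normality

Define $\psi=\rho/(2g^{1/2})$ where $g>0$, and $\psi=0$ elsewhere.

**THEOREM 1.** *In the setting of Section 2, suppose*

(i) *$w$ is a symmetric Lipschitz density with compact support;*

(ii) *$g$ has an absolutely continuous derivative, and $|g''|\le M<\infty$;*

(iii) *$n^{1/2}c_n\to\infty$ and $n^{1/2}c_n^2\to0$;*

(iv) *$\lim_{b\to\infty}\liminf_{n\to\infty}P(b^{-1}\le s_n\le b)=1$;*

(v) *$T$ has the expansion (2.3);*

(vi) *$\rho$ vanishes outside a compact set $K$ on which $g>0$.*

*Then*

$$T(\hat g_n)-T(g)=n^{-1}\sum_{i=1}^n\psi(X_i)+o_p(n^{-1/2}),\tag{3.1}$$

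*and $n^{1/2}[T(\hat g_n)-T(g)]$ converges in law to $N(0,\frac14\int\rho\rho^T)$. When $g=f_\theta$, the centering is $\theta$ and the covariance matrix is the inverse of the Fisher information $4\int\dot r_\theta\dot r_\theta^T$.*

This statement contains Beran's Theorem 4. He assumes (ii), (iii), (v) and (vi), together with continuity of $\rho$ on $K$. His kernel is symmetric and compactly supported with a bounded second derivative, which implies (i). His scale estimate satisfies $s_n=s+O_p(n^{-1/2})$ for some $s>0$, which implies (iv).

**PROOF.** Truncating $s_n$ to $[b^{-1},b]$ changes $\hat g_n$ only on an event whose probability, by (iv), has arbitrarily small upper limit when $b$ is large. In proving (3.1) we may therefore assume that $b^{-1}\le s_n\le b$ always. The letter $C$ denotes nonrandom constants that do not depend on $n$, $x$, $h$ or $t$. By (vi), $g$ is bounded away from zero on $K$, so $\psi\in L_1\cap L_2$.

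(a) *Windows of nonrandom width.* Let $u_h$ be the uniform density on $[-h,h]$, and put

$$q_h(x)=n^{-1}\sum_{i=1}^n u_h(x-X_i),\qquad g_h=u_h*g,\qquad\psi_h=u_h*\psi.$$

Taylor's formula gives $|g_h-g|\le Mh^2$. Since $g_1\le\frac12$, both $g$ and every $g_h$ are bounded by $\frac12+M$. The count $2nh\,q_h(x)$ is binomial with success probability $2h\,g_h(x)$, so

$$E[q_h(x)-g(x)]^2\le(2nh)^{-1}g_h(x)+M^2h^4.\tag{3.2}$$

Let $D(f)=\int\psi f-n^{-1}\sum\psi(X_i)$. Then $D(q_h)$ is the average of the independent vectors $\psi_h(X_i)-\psi(X_i)$. Their mean is $\int\psi\,(g_h-g)$, of length at most $Ch^2$. By Jensen's inequality their second moment is at most

$$\omega(h)=\sup_{|y|\le h}\int|\psi(x+y)-\psi(x)|^2g(x)\,dx.$$

This tends to zero with $h$, because $g$ is bounded and translation is continuous in $L_2$. Adding variance and squared mean,

$$E|D(q_h)|^2\le n^{-1}\omega(h)+Ch^4.\tag{3.3}$$

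(b) *Passage to $\hat g_n$.* Let $w$ vanish outside $[-a,a]$ and put $A=ab$. The weight $m_n$ in (1.2) vanishes for $t>A$ and satisfies $|m_n(t)|\le Ct$. By the symmetry of $w$,

$$\int_0^Au_t(y)\,m_n(t)\,dt=-\int_{|y|}^\infty s_n^{-2}w'(t/s_n)\,dt=s_n^{-1}w(y/s_n).$$

Integration over $y$ shows that $\int_0^Am_n(t)\,dt=1$. Setting $y=(x-X_i)/c_n$, dividing by $c_n$ and averaging over $i$ proves (1.2). Hence

$$\hat g_n(x)-g(x)=\int_0^A[q_{c_nt}(x)-g(x)]\,m_n(t)\,dt,\qquad D(\hat g_n)=\int_0^AD(q_{c_nt})\,m_n(t)\,dt.$$

To each of these apply the Cauchy–Schwarz bound

$$\Big|\int_0^AZ(t)\,m_n(t)\,dt\Big|^2\le C\int_0^At^2|Z(t)|^2\,dt,\tag{3.4}$$

which holds for every sample. In both cases the right side is free of $s_n$. Taking expectations and using (3.2), (3.3) and (iii), we obtain

$$\sup_xE[\hat g_n(x)-g(x)]^2\le C[(nc_n)^{-1}+c_n^4]=o(n^{-1/2}),\tag{3.5}$$

$$E|D(\hat g_n)|^2\le C[n^{-1}\omega(Ac_n)+c_n^4]=o(n^{-1}).\tag{3.6}$$

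(c) *Conclusion.* Multiply the identity

$$2g^{1/2}(\hat g_n^{1/2}-g^{1/2})=\hat g_n-g-(\hat g_n^{1/2}-g^{1/2})^2$$

by $\psi$ and integrate. Since $\int\psi g=0$ by (2.4),

$$L(\hat g_n)=n^{-1}\sum_{i=1}^n\psi(X_i)+D(\hat g_n)-\int\psi\,(\hat g_n^{1/2}-g^{1/2})^2.\tag{3.7}$$

The second term on the right is $o_p(n^{-1/2})$ by (3.6). The third has length at most $\int_K|\psi|\,g^{-1}(\hat g_n-g)^2$, whose expectation is $o(n^{-1/2})$ by (3.5). The $\psi(X_i)$ have mean zero and covariance matrix $\frac14\int\rho\rho^T$, so $L(\hat g_n)=O_p(n^{-1/2})$.

Because $\hat g_n$ and $g$ are both densities,

$$E\|\hat g_n^{1/2}-g^{1/2}\|^2\le E\int|\hat g_n-g|=2\int E(g-\hat g_n)^+\to0;$$

the last integrand is dominated by $g$ and tends to zero by (3.5). Thus (2.3) gives $T(\hat g_n)-T(g)=L(\hat g_n)+o_p(n^{-1/2})$, and (3.7) yields (3.1). The remaining assertions follow from the central limit theorem and (2.5). ∎

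## 4. Unbounded supports

Beran's numerical example fits a normal location-scale model with the Epanechnikov kernel. That kernel is not smooth enough for his theorem, but it satisfies (i). The model violates (vi). Results without compact support go back to Tamura and Boos (1986). The next theorem shows that the argument above gives such a result while still asking only (iv) of the scale estimate.

**THEOREM 2.** *In the setting of Section 2, suppose that (i)–(v) hold, that $g>0$ everywhere, and that*

(vii) *$\omega(h)\to0$ as $h\to0$;*

(viii) *$\int|\psi|M_\varepsilon<\infty$ for some $\varepsilon>0$, where $M_\varepsilon(x)=\operatorname{ess\,sup}_{|y-x|\le\varepsilon}|g''(y)|$;*

(ix) *$n^{1/2}\int|\psi|\min\{g,(nc_n)^{-1}\}\to0$.*

*Then the conclusions of Theorem 1 hold.*

**PROOF.** Truncate $s_n$ as before, and take $n$ so large that $Ac_n\le\varepsilon$. The function $\psi$ is locally square integrable and $\psi g$ is integrable. For $h\le\varepsilon$ we have $|g_h-g|\le h^2M_\varepsilon$. By (viii), therefore, $\psi g_h$ is integrable and (3.3) remains valid for these $h$. Then (3.6) follows from (vii). The bound (3.5), the identity (3.7) and Hellinger consistency are unaffected. Only the last term of (3.7) needs a new estimate.

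Fix $x$, suppress it from the notation, and write $\delta=(nc_n)^{-1}$ and $\beta=c_n^2M_\varepsilon(x)$. Inequality (3.2) holds with $M_\varepsilon(x)$ in place of $M$, and $g_h\le g+C\beta$ for $h\le Ac_n$. Hence (3.4) and (1.2) give, respectively,

$$E(\hat g_n-g)^2\le C[\delta(g+\beta)+\beta^2],\qquad E\hat g_n\le C(g+\beta).\tag{4.1}$$

If $g\ge\max(\delta,\beta)$, use the first bound with $(\hat g_n^{1/2}-g^{1/2})^2\le(\hat g_n-g)^2/g$. Otherwise $g\le\min(g,\delta)+\beta$, and we use the second with $(\hat g_n^{1/2}-g^{1/2})^2\le\hat g_n+g$. In either case

$$E(\hat g_n^{1/2}-g^{1/2})^2\le C[\min(g,\delta)+\beta].\tag{4.2}$$

The integral of the right side against $|\psi|$ is $o(n^{-1/2})$ by (ix), (viii) and (iii). ∎

As an example, take the normal family with $\theta=(\mu,\sigma)$ and $g=f_\theta$. Let $w$ be the Epanechnikov kernel, $s_n$ a positive multiple of the median absolute deviation, and $c_n=n^{-\gamma}$ with $\frac14<\gamma<\frac12$. Conditions (i)–(iv) hold.

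The map $t\mapsto r_t$ is twice continuously differentiable in $L_2$. For small $\eta$, the sets $\{t:\|r_t-r_\theta\|\le\eta\}$ are compact, and they shrink to $\theta$ as $\eta\to0$. Any $t$ that fits a density $f$ at least as well as $\theta$ does satisfies $\|r_t-r_\theta\|\le2\|f^{1/2}-r_\theta\|$. So $T$ exists near $g$ and is continuous at $g$, and the Lemma gives (v).

Here $\psi(x)=\big(x-\mu,\ [(x-\mu)^2-\sigma^2]/(2\sigma)\big)^T$ is a polynomial, so (vii) and (viii) hold. For $0<\alpha<1$, the inequality $\min(g,\delta)\le g^\alpha\delta^{1-\alpha}$ shows that the expression in (ix) is $O(n^{1/2-(1-\gamma)(1-\alpha)})$. This tends to zero when $\alpha$ is small. With these choices the estimator is therefore asymptotically efficient at every normal distribution.

## REFERENCES

BERAN, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* **5** 445–463.

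CHENG, A.-L. and VIDYASHANKAR, A. N. (2006). Minimum Hellinger distance estimation for randomized play the winner design. *J. Statist. Plann. Inference* **136** 1875–1910.

DEVROYE, L. and PENROD, C. S. (1984). The consistency of automatic kernel density estimates. *Ann. Statist.* **12** 1231–1249.

EINMAHL, U. and MASON, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

GLICK, N. (1974). Consistency conditions for probability estimators and integrals of density estimators. *Utilitas Math.* **6** 61–74.

HOOKER, G. (2016). Consistency, efficiency and robustness of conditional disparity methods. *Bernoulli* **22** 857–900.

KEPPLINGER, D. and VIDYASHANKAR, A. N. (2025). Minimum Hellinger distance estimators for complex survey designs. arXiv:2510.14055.

KHINTCHINE, A. YA. (1938). On unimodal distributions (in Russian). *Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.* **2** 1–7.

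NADARAYA, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** 186–190.

PARK, C. and BASU, A. (2004). Minimum disparity estimation: asymptotic normality and breakdown point results. *Bull. Inform. Cybernet.* **36** 19–33.

ROSENBLATT, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27** 832–837.

TAMURA, R. N. and BOOS, D. D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance. *J. Amer. Statist. Assoc.* **81** 223–229.
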